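\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\title{Entropy Characterizes Online Prediction with Limited Selectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hs}{H^\star}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FAIL}{\mathrm{FAIL}}
\newcommand{\pstar}{p^\star}
\newcommand{\one}[1]{\mathbf{1}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

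\begin{document}
\maketitle

\begin{abstract}
In Prediction with Limited Selectivity (PLS)~\cite{LQ25}, a forecaster predicts the average of an arbitrary bounded sequence over a window of its choice, which must start at one of a prescribed set of times. The known instance-dependent bounds on the optimal squared error can be exponentially far apart. We determine this error up to a universal constant factor on \emph{every} instance. It is $\Theta(1/K)$, where $K-2$ is the largest Shannon entropy obtained by normalizing a stretch of consecutive gaps between permitted times. We also show that the optimal probability of missing by more than a small $\eps$ is $\Theta(\min\{1,1/(\eps K)\})$, and that the optimal absolute error is $\Theta((\log K)/K)$. These two rates improve on earlier bounds even when all times are permitted.
\end{abstract}

\section{Introduction}
A sequence of $n$ numbers in $[0,1]$, fixed in advance by an adversary, is revealed from left to right. A forecaster must stop once, name a window of upcoming entries, and guess their average. If it may stop anywhere, the optimal expected squared error is $\Theta(1/\log n)$~\cite{Dru13,QV19}. Suppose instead that it may stop only at times in a given set. Which property of this set decides how well it can do?

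Liu and Qiao~\cite{LQ25} introduced this model and proposed a measure $\Ut$, the \emph{approximate uniformity}. For a set of $m$ times, they placed the optimal error between $\Omega(\max\{1/\Ut^2,1/\log m\})$ and $O(1/\log\Ut)$. They also showed that $\Ut$ does not determine the error, and asked for a measure that captures it more exactly.

In this paper, we show that Shannon entropy is such a measure. Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We characterize the optimal squared error of every PLS instance up to a universal constant factor.
\item We do the same for the trade-off between accuracy and confidence, and for every moment of the error between the first and the second. Here, choosing the window \emph{adaptively} leads to rates that are new even under full selectivity.
\item We estimate the measure on a random instance with arbitrary inclusion probabilities.
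\end{itemize}

\subsection{Problem Formulation}
Throughout, $\log$ has base $2$, $z_+\coloneqq\max\{z,0\}$, and asymptotic notation hides only universal constants. For a set $W$ of timesteps, $\mu(W)$ is the average of the sequence over $W$.

\begin{definition}[PLS~\cite{LQ25}]
An instance is a length $n$ and a non-empty set $\calT\subseteq\{0,\ldots,n-1\}$ of stopping times, both known to the forecaster. An unknown $x\in[0,1]^n$ is revealed entry by entry. Exactly once, at some $t\in\calT$ and knowing only $x_1,\ldots,x_t$, the forecaster outputs a window $W=\{t+1,\ldots,t+w\}$ with $1\le w\le n-t$ and a guess $\hat\mu$ for $\mu(W)$.
\end{definition}

Write $\calT=\{t_1<\cdots<t_m\}$ and $t_{m+1}=n$. The \emph{blocks} are the sets $\{t_i+1,\ldots,t_{i+1}\}$. As in~\cite{LQ25}, we also describe the instance by its block lengths $\calL=(l_1,\ldots,l_m)$. A \emph{run} $I$ is a non-empty union of consecutive blocks, and its length $|I|$ is the number of timesteps in it. In this language, $\Ut(\calL)$ is the largest ratio between the length of a run and that of its longest block.

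\begin{definition}
With infima over all randomized forecasters,
\[
\OPT_p(\calL)\coloneqq\inf\sup_{x\in[0,1]^n}\E|\hat\mu-\mu(W)|^p,
\qquad
\FAIL_\eps(\calL)\coloneqq\inf\sup_{x\in[0,1]^n}\Pr\bigl[|\hat\mu-\mu(W)|>\eps\bigr].
\]
\end{definition}

\subsection{Our Results}
\paragraph{Peak entropy.} Pick a uniformly random timestep in a run. Our measure records how uncertain the block containing it can be.

\begin{definition}
The entropy of a run $I$ and the peak entropy of an instance $\calL$ are
\[
H(I)\coloneqq\sum_{\text{blocks }B\subseteq I}\frac{|B|}{|I|}\log\frac{|I|}{|B|},
\qquad
\Hs(\calL)\coloneqq\max_{\text{runs }I}H(I).
\]
We abbreviate $\Hs=\Hs(\calL)$ and set $K\coloneqq\Hs+2$.
\end{definition}

Under full selectivity, $\Hs=\log n$. In general, prefix sums of $l_i$ and $l_i\log l_i$ give $\Hs$ in $O(m^2)$ operations.

\paragraph{Tight bounds on every instance.} Our main result answers the question of Liu and Qiao.

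\begin{theorem}\label{thm:main}
Every PLS instance $\calL$ satisfies
\[
\frac{1}{3000K}\le\OPT_2(\calL)\le\frac{2}{K}.
\]
\end{theorem}

Both directions use a binary tree that splits a run as evenly as possible, and whose average depth is within $2$ of the entropy. The forecaster spreads a bounded total variance over the levels of this tree. The adversary flips each subtree with probability about $1/K$. A typical timestep lies only $O(K)$ levels below a given node, so the effect of a flip survives the flips beneath it, however deep the tree is.

The bounds of~\cite{LQ25} can now be read as estimates of Shannon entropy: $\log\Ut$ is the largest min-entropy of a run, and $\log m$ is the logarithm of the largest support size. The following corollary, proved in Appendix~\ref{app:cor}, recovers both of their instance-dependent theorems and improves $1/\Ut^2$ to $1/\Ut$.

\begin{corollary}\label{cor:U}
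Every instance satisfies $\log\Ut\le\Hs\le\min\{\log m,\ \Ut\log3\}$. In particular, $\OPT_2(\calL)=\Omega(1/\Ut)$.
\end{corollary}

This dependence on $\Ut$ is optimal, since the Cantor-like instances in~\cite[Appendix D]{LQ25} have arbitrarily large $\Ut$ and error $O(1/\Ut)$.

\paragraph{Beyond the squared error.} Theorem~\ref{thm:main} gives $\FAIL_\eps=O(1/(\eps^2K))$ by Markov's inequality and $\OPT_1=O(1/\sqrt K)$ by Jensen's inequality. Under full selectivity, these are the guarantees of~\cite{Dru13} and~\cite{QV19}, respectively. Neither is tight.

\begin{theorem}\label{thm:tail}
For every instance $\calL$ and every $\eps\in(0,1/300]$,
\[
\FAIL_\eps(\calL)=\Theta\left(\min\left\{1,\frac1{\eps K}\right\}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:moments}
For every instance $\calL$ and every $p\in[1,2]$, with $1/0=+\infty$,
\[
\OPT_p(\calL)=\Theta\left(\frac1K\cdot\min\left\{\log K,\frac1{p-1}\right\}\right).
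\]
\end{theorem}

Consider full selectivity and small $\eps,\delta$. Drucker's strategy achieves accuracy $\eps$ with probability $1-\delta$ on a horizon of length $2^{O(1/(\eps^2\delta))}$. Theorem~\ref{thm:tail} shows that the shortest such horizon is $2^{\Theta(1/(\eps\delta))}$. Theorem~\ref{thm:moments} shows that the optimal absolute error is $\Theta(\log\log n/\log n)$.

A forecaster is \emph{non-adaptive} if it draws its window before seeing any data. Such forecasters suffice for Theorem~\ref{thm:main}. We show in Appendix~\ref{app:nonadaptive} that they do not suffice for the absolute error.

\begin{proposition}\label{prop:nonadaptive}
On every instance, the optimal worst-case absolute error of a non-adaptive forecaster is $\Theta(1/\sqrt K)$.
\end{proposition}

\paragraph{An average-case analysis.} Let $\calT$ contain each $t$ independently with probability $\pstar_t$. Liu and Qiao analyzed this model when $\pstar$ consists of few monotone pieces. For arbitrary $\pstar$, we compare $\calT$ with a deterministic instance. We use the convention $\Hs(\emptyset)=0$.

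\begin{theorem}\label{thm:average}
Let $\pstar\in[0,1]^n$ have $m_0\coloneqq\sum_t\pstar_t\ge1$. For each integer $1\le j\le m_0$, let $t^\circ_j$ be the first $t$ with $\pstar_0+\cdots+\pstar_t\ge j$, and let $\calT^\circ$ be the set of these times. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\Hs(\calT)-\Hs(\calT^\circ)|\le\log\log(3m_0/\delta)+O(1).
\]
\end{theorem}

\subsection{Related Work}
The closest work is that of Liu and Qiao~\cite{LQ25}. They suggested that a sharper measure should allow some blocks to be skipped at a price. Entropy does this by averaging over the blocks of a run, whereas $\Ut$ is governed by the longest one. Our squared-error forecaster uses the variance decomposition of Drucker~\cite{Dru13}, in the length-weighted form of~\cite{LQ25}. Proving a lower bound through a random process on a tree, conditioned on everything outside one subtree, is due to Qiao and Valiant~\cite{QV19} and was extended to unequal blocks in~\cite{LQ25}. Their processes are martingales with a fixed variance budget on each root-to-leaf path. We use the broadcast process~\cite{EKPS00}, which forgets distant ancestors and needs no such budget.

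Weight-balanced trees and their entropy bounds are classical~\cite{Ris73,Hor77}. In particular, the inequality $D\le H+2$ in Lemma~\ref{lem:tree} is due to Horibe. We include a proof because we need a variant.

Qiao and Valiant~\cite{QV21} obtained an $O(\log\log n/\log n)$ excess risk for the different problem of selectively choosing among a fixed finite set of models. Like our proof of Theorem~\ref{thm:moments}, theirs compares timescales that differ by a polylogarithmic factor. Their algorithms are non-adaptive and place exponential weights on models, whereas our proof of Theorem~\ref{thm:tail} places them on windows. Other related work concerns estimation from worst-case data under a known sampling process~\cite{CVV20,BC21} and local repetition in bounded sequences~\cite{FKT17}.

\section{Instance-Dependent Upper Bounds}\label{sec:upper}
We repeatedly use the chain rule. If a run $I$ is partitioned into runs $J_i$, and $\pi_i=|J_i|/|I|$, then
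\begin{equation}\label{eq:chain}
H(I)=H(\pi)+\sum_i\pi_iH(J_i),
\end{equation}
where $H(\pi)$ is the Shannon entropy of $\pi$.

\subsection{Balanced Trees and the Squared Error}
\begin{definition}[Balanced tree]
The balanced tree of a run $I$ has root $I$. A node that is a single block is a leaf. Any other node $v$ is cut into a left run $v_0$ and a right run $v_1$, its children, so as to minimize $d_v\coloneqq\bigl||v_0|-|v_1|\bigr|$, with ties going to the leftmost cut. With sums over internal nodes, let
\[
g_v\coloneqq\frac{4|v_0||v_1|}{|v|^2},\qquad
D(I)\coloneqq\sum_v\frac{|v|}{|I|},\qquad
G(I)\coloneqq\sum_v g_v\frac{|v|}{|I|},\qquad
\rho_I(v)\coloneqq\frac{g_v|v|}{G(I)\,|I|}.
\]
\end{definition}

The subtree at $v$ is the balanced tree of $v$. The quantity $D(I)$ is the average depth of a leaf, weighted by length. If $I$ has at least two blocks, $\rho_I$ is a distribution over internal nodes. The next lemma is proved in Appendix~\ref{app:upper}.

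\begin{lemma}\label{lem:tree}
(1) If $d_v>0$, the block of the longer child of $v$ that is adjacent to the cut has length at least $d_v$. (2) Both $H(I)$ and $G(I)$ lie in $[D(I)-2,D(I)]$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\Hs\le6$, guessing $1/2$ has error at most $1/4\le2/K$. Otherwise, take a run $I$ with $H(I)=\Hs$ and draw $v\sim\rho_I$. At the start of $v_1$, output the window $v_1$ and the guess $\mu(v_0)$.

Let $\Phi(v)\coloneqq|v|(\mu(v)-1/2)^2$. Since $\mu(v)$ is the length-weighted mean of $\mu(v_0)$ and $\mu(v_1)$,
\begin{equation}\label{eq:variance}
\Phi(v_0)+\Phi(v_1)-\Phi(v)=\tfrac14g_v|v|\,(\mu(v_0)-\mu(v_1))^2.
\end{equation}
Summed over internal nodes, the left side telescopes to $\sum_{B\subseteq I}\Phi(B)-\Phi(I)\le|I|/4$. By Lemma~\ref{lem:tree}, the expected squared error is therefore at most $1/G(I)\le1/(\Hs-2)\le2/K$.
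\end{proof}

\subsection{Prescribed Accuracy via Rejection Sampling}
An adaptive forecaster can decline an opportunity and wait for another. We first show that an instance of high peak entropy offers exponentially many opportunities.

\begin{lemma}\label{lem:partition}
For every integer $b\ge2$, every run $I$ can be partitioned into fewer than $2b$ runs, each of which is a single block or has length at most $|I|/b$.
\end{lemma}
\begin{proof}
Identify $I$ with the real interval $(0,|I|]$ and its blocks with half-open subintervals. Each block containing one of the points $j|I|/b$, $1\le j<b$, forms its own part. The other blocks form at most $b$ maximal runs. These avoid all the points, so each has length at most $|I|/b$.
\end{proof}

\begin{lemma}\label{lem:many}
If $\Hs\ge300$, there are $N\ge\Hs e^{\Hs/8}$ disjoint runs of entropy at least $\Hs/2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:partition} with $b=\lfloor2^{\Hs/4-1}\rfloor$ to a run $I$ of entropy $\Hs$. By~\eqref{eq:chain}, $\sum_i\pi_iH(J_i)\ge\Hs-\log(2b)\ge3\Hs/4$. Every part has entropy at most $\Hs$, so the parts of entropy at least $\Hs/2$ cover at least half of $I$. None of them is a single block, so there are at least $b/2\ge2^{\Hs/4-3}\ge\Hs e^{\Hs/8}$ of them.
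\end{proof}

Algorithm~\ref{alg:reject} draws a node in each of these runs, and accepts it with a probability exponential in the \emph{score} of its left child. The score of a run $v$ is
\[
\psi(v)\coloneqq\eta\,\mu(v)+\beta\,G(v),\qquad\text{where }\eta\coloneqq1/\eps\text{ and }\beta\coloneqq3\eta/\Hs.
\]
Since $G(v)\le D(v)\le\Hs+2$, all scores lie in $[0,5\eta]$ when $\Hs\ge300$.

\begin{algorithm}[ht]
\caption{Prediction by Rejection Sampling}\label{alg:reject}
\KwIn{Accuracy $\eps$. The runs $I_1,\ldots,I_N$ from Lemma~\ref{lem:many}, from left to right.}
\For{$k=1,\ldots,N$}{
Draw $v\sim\rho_{I_k}$ and read the sequence up to the end of $v_0$\;
With probability $e^{\psi(v_0)-5\eta}$, output $W=v_1$ and $\hat\mu=\mu(v_0)+\frac{3}{\Hs}(G(v_0)-G(v_1))$, and halt\;
}
Make an arbitrary prediction at the last stopping time\;
\end{algorithm}

The analysis replaces~\eqref{eq:variance} with the following inequality, proved in Appendix~\ref{app:upper}.

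\begin{lemma}\label{lem:exp}
Let $a\in(0,1)$, $r=1-a$, $g=4ar$ and $\beta\in[0,1/22]$. For every real $z$,
\[
a+re^z-e^{rz+\beta g}\ge g\left(\tfrac1{16}\one{|z|>1}-6\beta\right).
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tail}]
If $\eps\Hs<300$, the trivial bound $1$ suffices. Otherwise, $\Hs\ge300$, $\eta\le\Hs/300$ and $\beta\le1/100$. Fix $x$ and a run $I=I_k$. For an internal node $v$ of its tree, let $z_v\coloneqq\psi(v_1)-\psi(v_0)$. A prediction made at $v$ satisfies $\mu(v_1)-\hat\mu=\eps z_v$, so it fails exactly when $|z_v|>1$.

With $r=|v_1|/|v|$, we have $G(v)=g_v+(1-r)G(v_0)+rG(v_1)$, and hence $\psi(v)=\psi(v_0)+rz_v+\beta g_v$. Multiplying Lemma~\ref{lem:exp} by $|v|e^{\psi(v_0)}$ gives
\[
|v_0|e^{\psi(v_0)}+|v_1|e^{\psi(v_1)}-|v|e^{\psi(v)}
\ge g_v|v|e^{\psi(v_0)}\left(\tfrac1{16}\one{|z_v|>1}-6\beta\right).
\]
The left sides sum to $\sum_{B\subseteq I}|B|e^{\psi(B)}-|I|e^{\psi(I)}$. This is at most $0$, because every block has score at most $\eta$, while $\psi(I)\ge\beta(\Hs/2-2)\ge\eta$. Therefore,
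\[
\sum_v\rho_I(v)e^{\psi(v_0)-5\eta}\one{|z_v|>1}\le96\beta\sum_v\rho_I(v)e^{\psi(v_0)-5\eta}.
\]
In words, given that iteration $k$ is reached, the probability of halting there and failing is at most $96\beta$ times the probability of halting there. Summing over $k$, the loop produces a failure with probability at most $96\beta=288/(\eps\Hs)$.

Each iteration that is reached halts with probability at least $e^{-5\eta}\ge e^{-\Hs/8}$. The last line is thus reached with probability at most $(1-e^{-\Hs/8})^N\le e^{-\Hs}$, and the total failure probability is at most $289/(\eps\Hs)$.
\end{proof}

\subsection{Other Moments via Density Increment}\label{sec:moments}
For Theorem~\ref{thm:moments}, the minimax theorem lets us assume that $x$ is drawn from a known distribution of finite support. The forecaster then waits for a run whose average is nearly determined by the past. We find one by a density increment argument, a method familiar from additive combinatorics.

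Fix $p\in[1,2]$ and suppose that $\Hs\ge300$. Set
\[
b\coloneqq\left\lceil\min\left\{(\Hs)^2,\,8^{1/(p-1)}\right\}\right\rceil\ge8,
\qquad
\lambda\coloneqq\frac{500\log(2b)}{\Hs}\ge\frac{2000}{\Hs}.
\]
Then $\lambda$ has the order claimed in Theorem~\ref{thm:moments}. We also suppose that $\lambda\le1$. If either supposition fails, the trivial bound $\OPT_p\le1$ suffices.

Let $\E_I$ denote expectation conditional on the entries before the run $I$, and define
\begin{align*}
\Delta(I)&\coloneqq\mu(I)-\E_I\mu(I), & \sigma(I)&\coloneqq\E_I|\Delta(I)|^p,\\
M(I)&\coloneqq\E_I\mu(I)+6H(I)/\Hs, & F(I)&\coloneqq M(I)+\sigma(I)/24.
\end{align*}
The last three quantities are known at the start of $I$, and $F(I)\le8$. Call $I$ \emph{easy} if $\sigma(I)\le\lambda$.

\begin{lemma}\label{lem:increment}
Fix the entries before $I$, and suppose that $F(I)\ge3$ and $I$ is not easy. Let $(J_i)$ be the partition from Lemma~\ref{lem:partition}, and let $\pi_i=|J_i|/|I|$. Then
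\[
\E_I\sum_i\pi_i\,(F(J_i)-F(I))_+\ge\lambda/48.
\]
\end{lemma}
\begin{proof}
Let $\tau\coloneqq6H(\pi)/\Hs\le6\log(2b)/\Hs\le\lambda/48$ and $Z_i\coloneqq M(J_i)-M(I)+\tau$. By~\eqref{eq:chain},
\[
\Delta(I)=\sum_i\pi_i\Delta(J_i)+\sum_i\pi_iZ_i.
\]
In particular, $\E_I\sum_i\pi_iZ_i=0$, so $u\coloneqq\E_I\sum_i\pi_i(Z_i)_+$ also equals $\E_I\sum_i\pi_i(-Z_i)_+$. If $J_i$ is a single block, then $M(J_i)\le1$. Since $M(I)\ge3-1/24$, this gives $Z_i\le-1$. Such parts therefore have total weight at most $u$.

Let $S$ be the sum of $\pi_i\Delta(J_i)$ over the remaining parts, all of which have $\pi_i\le1/b$. Then $\E_I|\Delta(I)-S|\le u+2u$. As $z\mapsto|z|^p$ is $2$-Lipschitz on $[-1,1]$,
\begin{equation}\label{eq:sigma}
\sigma(I)\le\E_I|S|^p+6u.
\end{equation}
Taken from left to right, the terms of $S$ are martingale differences. Put $\bar\sigma\coloneqq\E_I\sum_i\pi_i\sigma(J_i)$. If $b\ge(\Hs)^2$, then
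\[
\E_I|S|^p\le\E_I|S|\le(\E_IS^2)^{1/2}\le b^{-1/2}\le\lambda/2.
\]
Otherwise, $b^{p-1}\ge8$. The inequality of von Bahr and Esseen~\cite{vBE65} states that $\E|\sum_iX_i|^p\le2\sum_i\E|X_i|^p$ for martingale differences $X_i$ and $p\in[1,2]$. It gives $\E_I|S|^p\le2b^{1-p}\bar\sigma\le\bar\sigma/4$. Either way, $\E_I|S|^p\le\max\{\lambda/2,\bar\sigma/4\}$.

Now use $F(J_i)-F(I)=Z_i-\tau+(\sigma(J_i)-\sigma(I))/24$ in two cases.
\begin{itemize}[leftmargin=*]
\item \textbf{Case 1: $\bar\sigma\le2\sigma(I)$.} Then $\E_I|S|^p\le\sigma(I)/2$, so $u\ge\sigma(I)/12$ by~\eqref{eq:sigma}. The expectation in the lemma is at least $u-\tau-\sigma(I)/24\ge\sigma(I)/24-\tau$.
\item \textbf{Case 2: $\bar\sigma>2\sigma(I)$.} Since $z_+\ge z$, the expectation is at least $(\bar\sigma-\sigma(I))/24-\tau\ge\sigma(I)/24-\tau$.
\end{itemize}
Finally, $\sigma(I)/24-\tau\ge\lambda/48$ because $I$ is not easy.
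\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:moments}]
Let $\gamma\coloneqq48/\lambda$, and let $P(I)$ be the probability, given the entries before $I$, that some run contained in $I$ is easy. We claim that $F(I)\ge3$ implies $P(I)\ge e^{\gamma(F(I)-8)}$, and use induction on the number of blocks in $I$.

The claim is trivial if $I$ is easy. It is vacuous if $I$ is a single block, since then $F(I)<3$. Otherwise, every $J_i$ has fewer blocks than $I$, and $P(I)\ge\E_IP(J_i)$ for each $i$. The induction hypothesis, the bound $\one{z\ge0}e^z\ge z_+$ and Lemma~\ref{lem:increment} give
\[
P(I)\ge\E_I\sum_i\pi_i\one{F(J_i)\ge F(I)}e^{\gamma(F(J_i)-8)}
\ge e^{\gamma(F(I)-8)}\cdot\frac{\gamma\lambda}{48}=e^{\gamma(F(I)-8)}.
\]

Each run from Lemma~\ref{lem:many} has $F\ge3$ whatever precedes it. It therefore contains an easy run with conditional probability at least $e^{-240/\lambda}\ge e^{-\Hs/8}$. This event is determined before the next of the $N$ runs starts, so the probability that no easy run occurs is at most $(1-e^{-\Hs/8})^N\le e^{-\Hs}$. The forecaster stops the first time an easy run $I$ starts, and outputs $W=I$ and $\hat\mu=\E_I\mu(I)$. Failing that, it predicts arbitrarily at the last stopping time. Its expected loss is at most $\lambda+e^{-\Hs}$.

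To pass to the worst case, restrict entries and guesses to multiples of $1/R$ in $[0,1]$, which makes the game finite. Rounding the guess costs at most $2/R$. By von Neumann's minimax theorem, one randomized forecaster has expected loss at most $\lambda+e^{-\Hs}+2/R$ on all grid sequences. Running it on the rounded entries of an arbitrary $x$ costs at most another $2/R$. Letting $R\to\infty$ gives $\OPT_p\le\lambda+e^{-\Hs}=O(\lambda)$.
\end{proof}

\section{Instance-Dependent Lower Bounds}\label{sec:lower}
\subsection{Hard Instance via Random Sign Flips}
One distribution proves the lower bounds in Theorems~\ref{thm:main}, \ref{thm:tail} and~\ref{thm:moments}. In this section, nodes belong to the balanced tree of the run formed by all $m$ blocks.

\begin{definition}[Hard instance]\label{def:hard}
Let $q\coloneqq1/(6K)\le1/12$. Each node $v$ gets an independent sign $s_v\in\{\pm1\}$, which is $-1$ with probability $q$ if $v$ is internal and with probability $1/4$ if $v$ is a leaf. Every entry in a block $B$ equals $\frac12(1+\prod_{v\supseteq B}s_v)$. Entries before the first block are $0$.
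\end{definition}

The signs in the subtree of $v$ affect $\mu(v)$ through
\[
Y_v\coloneqq\sum_{\text{blocks }B\subseteq v}\frac{|B|}{|v|}\prod_{u:\,B\subseteq u\subseteq v}s_u.
\]
Say that $v$ is \emph{usable} for a window $W$ if $v\subseteq W$, or if $v$ is a leaf that meets $W$. Its \emph{share} is $\alpha_v\coloneqq|v\cap W|/|W|$. Windows start at block boundaries, so a usable node lies entirely after the start of $W$.

Fix the random choices of the forecaster, a window $W$, and a family $\mathcal V$ of disjoint usable nodes. Condition on all signs outside their subtrees. This determines the entries before $W$. Hence it determines whether the forecaster chooses $W$ and, if so, its guess. Moreover,
\begin{equation}\label{eq:decomp}
\mu(W)=\text{constant}+\sum_{v\in\mathcal V}\pm\frac{\alpha_v}{2}Y_v,
\end{equation}
where the signs $\pm$ are determined and the $Y_v$ are independent with their original laws. It thus suffices to find, for every $W$, a family $\mathcal V$ for which every fixed guess has large expected loss against~\eqref{eq:decomp}. The same bound then holds for the expected loss of the forecaster, and so for its loss on some sequence.

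\subsection{Structural Properties}
The first lemma, proved in Appendix~\ref{app:lower}, supplies usable nodes of large share.

\begin{lemma}\label{lem:node}
Every run $J$ contains a node of length at least $|J|/6$. Consequently, every window has a usable node of share at least $1/7$.
\end{lemma}

The second shows that every node is hard to predict. This is where the peak entropy enters.

\begin{lemma}\label{lem:spread}
Every node $v$ satisfies $\Var Y_v\ge4q(1-q)/9$, and $\Pr[|Y_v-z|>1/6]\ge q/5$ for every real $z$.
\end{lemma}
\begin{proof}
For a leaf, $Y_v=s_v$ and both claims are immediate. For internal $v$, write $Y_v=s_vY'$, where $Y'\in[-1,1]$ is independent of $s_v$. Let $h_B$ be the depth of block $B$ below $v$. Bernoulli's inequality and $D(v)\le H(v)+2\le K$ give
\[
\E Y'=\frac12\sum_{B\subseteq v}\frac{|B|}{|v|}(1-2q)^{h_B-1}\ge\frac12\bigl(1-2qD(v)\bigr)\ge\frac13.
\]
Hence $\Var Y_v\ge\Var\E[Y_v\mid s_v]=(\E Y')^2\Var s_v\ge4q(1-q)/9$.

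Since $Y'\le1$, we also have $\Pr[Y'>1/6]\ge1/5$. On this event, at least one of $\pm Y'$ is farther than $1/6$ from $z$, and $s_v$ selects it with probability at least $q$.
\end{proof}

\subsection{Lower Bound on the Squared Error}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\mathcal V$ consist of one usable node of share at least $1/7$. By Lemma~\ref{lem:spread}, the variance of~\eqref{eq:decomp} is at least
\[
\frac1{196}\cdot\frac{4q(1-q)}{9}\ge\frac1{441}\cdot\frac{11}{12}\cdot\frac1{6K}\ge\frac1{3000K}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds on the Tail and Other Moments}
Roughly speaking, a window contains $1/\eps$ disjoint nodes that can each move its average by $\eps$, and each does so with probability about $1/K$.

\begin{proposition}\label{prop:tail}
On the random sequence of Definition~\ref{def:hard}, every forecaster satisfies, for all $\eps\in(0,1/300]$,
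\[
\Pr\bigl[|\hat\mu-\mu(W)|>\eps\bigr]\ge\frac18\min\left\{1,\frac1{9000\,\eps K}\right\}.
\]
\end{proposition}
\begin{proof}
Fix $\eps$ and a window $W$ of length $w$.

\paragraph{Case 1: Some block has share greater than $2\eps$.} Let $\mathcal V$ consist of this leaf. Then~\eqref{eq:decomp} takes two values more than $2\eps$ apart, each with probability at least $1/4$. Every guess misses one of them by more than $\eps$.

\paragraph{Case 2: Every block has share at most $2\eps$.} Scan the blocks contained in $W$ from left to right, closing a run whenever its length reaches $144\eps w$. Each closed run is shorter than $146\eps w$, and so is the remainder of $W$. The number $N$ of closed runs thus satisfies $N\ge\frac1{146\eps}-1\ge\frac1{300\eps}$. By Lemma~\ref{lem:node}, each contains a node of share at least $24\eps$. Let $\mathcal V$ consist of these $N$ nodes.

Let $X$ and $X'$ be independent copies of~\eqref{eq:decomp}. Then $X-X'=\sum_{v\in\mathcal V}V_v$, where the $V_v$ are independent and symmetric. By Lemma~\ref{lem:spread}, $\Pr[|V_v|>2\eps]\ge q/5$. We apply L\'evy's symmetrization argument. Condition on all the $|V_v|$, and suppose that one exceeds $2\eps$. With probability at least $1/2$, the sum of the other terms is zero or has the same sign as this term. Hence, for every guess $y$,
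\[
2\Pr[|X-y|>\eps]\ge\Pr[|X-X'|>2\eps]\ge\tfrac12\left(1-(1-q/5)^N\right)\ge\tfrac14\min\{1,Nq/5\}.
\]
The claim follows from $Nq/5\ge1/(9000\,\eps K)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:tail} and~\ref{thm:moments}]
The first is immediate from Proposition~\ref{prop:tail}. For the second, note that the distribution does not depend on $\eps$. For $\eps=s/300$ with $s\in[1/K,1]$, the tail probability is $\Omega(1/(sK))$. Therefore,
\[
\E|\hat\mu-\mu(W)|^p=\int_0^\infty p\,\eps^{p-1}\Pr\bigl[|\hat\mu-\mu(W)|>\eps\bigr]\,d\eps
\ge\Omega\left(\frac1K\right)\int_{1/K}^1s^{p-2}\,ds.
\]
The last integral equals $\ln K$ if $p=1$, and otherwise equals $\frac{1-K^{1-p}}{p-1}\ge\frac12\min\{\ln K,\frac1{p-1}\}$.
\end{proof}

\section{An Average-Case Analysis}
Theorem~\ref{thm:average} rests on the fact that two sets that interlace have nearly the same peak entropy.

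\begin{lemma}\label{lem:stable}
Let $\calT,\calT'\subseteq\{0,\ldots,n-1\}$. If every interval disjoint from $\calT'$ contains at most $r$ points of $\calT$, then $\Hs(\calT)\le\Hs(\calT')+\log(3(r+1))$.
\end{lemma}
\begin{proof}
Call the blocks of $\calT'$, together with the segment preceding them, \emph{cells}. (If $\calT'$ is empty, the whole horizon is one cell.) Draw a uniform timestep from a run $I$ of $\calT$, and let $X$ be its $\calT$-block and $X'$ its cell. Each cell meets at most $r+1$ blocks of $\calT$, so $H(X\mid X')\le\log(r+1)$. The interval $I$ splits into at most one run of $\calT'$ and at most two pieces that each lie in a single cell, so $H(X')\le\log3+\Hs(\calT')$. Finally, $H(I)=H(X)\le H(X')+H(X\mid X')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Let $r\coloneqq\lceil\log(3m_0/\delta)\rceil$. There are at most $m_0+1$ maximal intervals disjoint from $\calT^\circ$, and $\pstar$ sums to less than $1$ on each. Each contains more than $r$ points of $\calT$ with probability at most $1/(r+1)!\le2^{-r}$.

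Conversely, an interval with more than $r$ points of $\calT^\circ$ contains one of the at most $m_0$ intervals $[t_j^\circ,t_{j+r}^\circ]$. On each of these, $\pstar$ sums to at least $r$, so $\calT$ misses it with probability at most $e^{-r}$. Except with probability $(2m_0+1)2^{-r}\le\delta$, Lemma~\ref{lem:stable} thus applies in both directions.
\end{proof}

\section{Discussion}
Our optimal forecasters depend on the loss, while the hard distribution does not. We do not know whether a single forecaster achieves the tail bound $O(1/(\eps K))$ for all $\eps$ at once. By integration, it would be optimal for every $p\in[1,2]$. It would also be useful to have an explicit forecaster for the absolute error, since the one in Section~\ref{sec:moments} comes from the minimax theorem. We have not tried to optimize constants.

The $O(1/K)$ squared error extends to the concatenation-concave statistics of~\cite{QV19}. These are $[0,1]$-valued statistics $f$ for which $f(v)$ is at least the length-weighted mean of $f(v_0)$ and $f(v_1)$. With $\Phi(v)=|v|(1-f(v))^2$ and $f$ in place of $\mu$, the left side of~\eqref{eq:variance} is at least the right side, so guessing $f(v_0)$ has error at most $4/G(I)$. Whether the faster rates of Theorems~\ref{thm:tail} and~\ref{thm:moments} extend to general statistics is left open.

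\appendix
\section{Proof of Corollary~\ref{cor:U}}\label{app:cor}
\begin{proof}
A run $I$ with longest block $B$ satisfies $\log(|I|/|B|)\le H(I)\le\log m$. Maximizing over $I$ gives $\log\Ut\le\Hs\le\log m$.

Now let $H(I)=\Hs$. Split $I$ into its longest block $B$ and the at most two runs on either side. Since $H(B)=0$ and $|B|\ge|I|/\Ut$, the chain rule gives $\Hs\le\log3+(1-1/\Ut)\Hs$. Thus $\Hs\le\Ut\log3$, and Theorem~\ref{thm:main} gives the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:tree}]
(1) Let $B$ be the block in question. If $B$ is the whole child, then $d_v\le|B|$. Otherwise, moving $B$ across the cut gives another valid cut, with imbalance $\bigl|d_v-2|B|\bigr|$. This is at least $d_v$ by minimality, which forces $|B|\ge d_v$.

(2) Each block has two boundaries, and each boundary is the cut of at most one node. By (1), $\sum_vd_v\le2|I|$. Let $a_v\coloneqq|v_0|/|v|$, and let $h$ be the binary entropy function. Iterating~\eqref{eq:chain} gives $H(I)=\sum_vh(a_v)|v|/|I|$. Both $h(a)$ and $4a(1-a)$ are concave, vanish at $0$ and $1$, and attain their maximum of $1$ at $1/2$. Hence $h(a_v)$ and $g_v$ lie between $1-|1-2a_v|=1-d_v/|v|$ and $1$. Multiplying by $|v|/|I|$ and summing proves the claim.
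\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $f(z)\coloneqq a+re^z-e^{rz}$, which is non-negative by convexity of the exponential. Since $e^{\beta g}-1\le2\beta g$, the left side is at least $Q\coloneqq f(z)-2\beta ge^{rz}$.
\begin{itemize}[leftmargin=*]
\item \textbf{Case 1: $|z|\le1$.} Here $Q\ge-2e\beta g\ge-6\beta g$.
\item \textbf{Case 2: $z<-1$.} We have
\[
f(z)=r\int_0^{|z|}e^{-s}(e^{as}-1)\,ds\ge ar\int_0^1se^{-s}\,ds=ar\left(1-\frac2e\right)\ge\frac g{16},
\]
so $Q\ge g(1/16-2\beta)$.
\item \textbf{Case 3: $z>1$.} We have
\[
e^{-rz}f(z)=ar\int_0^ze^{as}(1-e^{-s})\,ds\ge ar\int_0^1(1-e^{-s})\,ds=\frac{ar}e\ge\frac g{11}.
\]
As $\beta\le1/22$, this gives $Q\ge e^{rz}g(1/11-2\beta)\ge g(1/11-2\beta)$.\qedhere
\end{itemize}
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:node}]
If $J$ is a single block, it is a node. Otherwise, let $u$ be the lowest node containing $J$. Then $J$ consists of a suffix of $u_0$ and a prefix of $u_1$. Suppose that the prefix $J'$ has length at least $|J|/2$; the other case is the mirror image. Let $v$ be the lowest node containing $J'$, so that $J'$ is a prefix of $v$.

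If $v$ is a leaf, then $v=J'$ and we are done. Otherwise, $J'$ contains $v_0$ and the first block $B$ of $v_1$. Lemma~\ref{lem:tree}(1) gives $|v_1|\le|v_0|+|B|$, so $|J'|\le|v|\le2|v_0|+|B|$. One of the nodes $v_0$ and $B$ thus has length at least $|J'|/3\ge|J|/6$.

A window of length $w$ consists of a run followed by a proper prefix of a block, either of which may be absent. If that prefix has length at least $w/7$, its block is the desired usable node. Otherwise, the run has length at least $6w/7$ and contains a node of length at least $w/7$.
\end{proof}

\section{Non-Adaptive Forecasters}\label{app:nonadaptive}
\begin{proof}[Proof of Proposition~\ref{prop:nonadaptive}]
The forecaster of Theorem~\ref{thm:main} is non-adaptive, and its absolute error is at most $\sqrt{2/K}$.

For the lower bound, use the tree of Section~\ref{sec:lower} and let $\omega\coloneqq K^{-1/2}$. Independently draw $\theta$ uniformly from $[0,2\pi)$ and, for each node $u$, draw $\xi_u$ uniformly from $\{\pm\omega\}$. Fill each block $B$ with the value $\frac12\bigl(1+\cos(\theta+\sum_{u\supseteq B}\xi_u)\bigr)$, and set earlier entries to $0$.

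The window $W$ is independent of the sequence, so we may fix it. Take a usable node $v$ with $\alpha_v\ge1/7$, and put
\[
\varphi\coloneqq\theta+\sum_{u\supsetneq v}\xi_u,
\qquad
Y\coloneqq\sum_{B\subseteq v}\frac{|B|}{|v|}\exp\Bigl(\mathrm i\sum_{u:\,B\subseteq u\subsetneq v}\xi_u\Bigr).
\]
Condition on everything except $\xi_v$. The guess is then fixed, and $\mu(W)$ equals a constant plus $\frac{\alpha_v}2\operatorname{Re}(e^{\mathrm i(\varphi+\xi_v)}Y)$. Its two equally likely values differ by $\alpha_v\sin\omega\cdot|\operatorname{Im}(e^{\mathrm i\varphi}Y)|$, so the conditional absolute error is at least half of this amount.

The angle $\varphi$ is uniform modulo $2\pi$ and independent of $Y$, so $\E|\operatorname{Im}(e^{\mathrm i\varphi}Y)|=\frac2\pi\E|Y|$. With $h_B$ the depth of $B$ below $v$,
\[
\E|Y|\ge|\E Y|=\sum_{B\subseteq v}\frac{|B|}{|v|}(\cos\omega)^{h_B}\ge1-\frac{\omega^2D(v)}2\ge\frac12.
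\]
The expected absolute error is therefore at least $\sin\omega/(14\pi)=\Omega(1/\sqrt K)$.
\end{proof}

\end{document}
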